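# RANDOM SETS OF UNIQUENESS WITH MANY LEVELS: THE SHARP THRESHOLD FOR PAIRWISE AND COMPLETE LOG-LINEAR MODELS ON FEW VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a hierarchical log-linear model of fixed order $q\ge2$ on $k$ variables with $s$ levels each. Let $\nu_{\rm uniq}$ be the number of independent uniform observations needed to form a set of uniqueness, that is, for the maximum likelihood estimator to exist. Let $m$ be the largest number of $q$-way interactions per variable inside any set of variables. We prove that, in probability as $s\to\infty$,
$$\nu_{\rm uniq}\sim s^q\max\Big\{q\ln s,\ \frac{m}{2\ln s}\Big\}$$
for the model with all $q$-way interactions when $k=s^{o(1)}$, and for the pairwise model on an arbitrary graph when $\ln k=o((\ln s)^{1/4})$. The upper bound holds for every hierarchical model with $k=s^{o(1)}$. For every such model with $m\le(2q-\varepsilon)\ln^2s$, the estimator comes into existence, with high probability, at the observation that fills the last empty marginal cell. In the two families above the constant $2q$ is best possible. For the model with all $q$-way interactions, $k=s^{o(1)}$ and $m\ge\ln^2s$, the second term also marks a jump: below it the sample is the only non-negative table with its margins, and above it the fitted distribution charges almost every point.

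## 1. Introduction

**The objects.** Let $\mathcal X=[s]^k$. For $L\subseteq[k]$ and $x\in\mathcal X$, the *cell* $[x]_L$ is the set of points that agree with $x$ on $L$, and its *order* is $|L|$. A *hierarchical model of order $q$* is a family $\Delta$ of subsets of $[k]$, closed under taking subsets, whose largest members have $q$ elements. Its cells are the $[x]_L$ with $L\in\Delta$. We write $B$ for the span of their indicators and $B_+$ for the non-negative functions in $B$. The model is *pairwise* if $q=2$, and *complete* if it contains every $q$-set. For $s=2$ the complete model gives the Walsh space $B^k_q$ of [1, 2, 3].

A set $U\subseteq\mathcal X$ is a *set of uniqueness* if no nonzero $\varphi\in B_+$ vanishes on it. By Theorem 2.2 of Bogdan, Bosy and Skalski [3], this is the condition for the maximum likelihood estimator (MLE) to exist for a sample with support $U$. For independent uniform points $X_1,X_2,\dots$ put
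$$\nu_{\rm uniq}=\min\{n:\{X_1,\dots,X_n\}\text{ is a set of uniqueness}\},$$
$$\nu_{\rm cov}=\min\{n:\{X_1,\dots,X_n\}\text{ meets every cell of }\Delta\}.$$
The indicator of an empty cell lies in $B_+$, so $\nu_{\rm cov}\le\nu_{\rm uniq}$.

Let $E$ be the family of $q$-element members of $\Delta$, called *edges*. Write $E[S]$ for the edges inside $S$, and $e(S)=|E[S]|$. The *density* of the model is
$$m=\max_{S\neq\emptyset}\ e(S)/|S|,$$
and its *codegree* $\kappa$ is the largest number of edges through two given variables.

**The source and the question behind it.** On the cube, Skalski and Stroiński [2] bounded the least size $u(k,q)$ of a set of uniqueness from below by the least size $g(k,q)$ of a set meeting every cell. The paper [1] showed how much this loses: $u(k,2)=k+1$ for $k\ge3$, whereas $g(k,2)$ is logarithmic in $k$. These extremal problems were posed in order to understand random samples. For random samples, [3] found sharp thresholds in the saturated model and in the model without interactions, two cases in which $\nu_{\rm uniq}=\nu_{\rm cov}$. We ask for the random form of the comparison made in [1]. How large is $\nu_{\rm uniq}$, and when does it equal $\nu_{\rm cov}$?

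This is also an old question about sparse contingency tables. Haberman [4] showed that the MLE can fail to exist although all margins are positive. Eriksson, Fienberg, Rinaldo and Sullivant [5] identified the obstructions with the facets of the marginal cone, and showed that for three variables their number is already exponential in $s$. Fienberg and Rinaldo [6] developed the theory of the extended MLE, and noted that the known examples suggest failure to be very likely in large sparse tables. Probabilistic conditions for existence are known for $\beta$-models [7, 8]. We know of no published sharp threshold for non-decomposable models with many levels.

**What is settled here.** Throughout, $q\ge2$ is fixed, $s\to\infty$ and $k=s^{o(1)}$. Put
$$n^*=s^q\max\Big\{q\ln s,\ \frac m{2\ln s}\Big\}.$$

- *The sharp threshold* (Theorem 5.2). We have $\nu_{\rm uniq}/n^*\to1$ in probability for complete models. The same holds, when $\ln k=o((\ln s)^{1/(2q)})$, for every pairwise model and for every model with $\kappa\ln k=o(m)$.
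- *When positive margins suffice* (Theorem 5.1). In every model with $m\le(2q-\varepsilon)\ln^2s$, with high probability $\nu_{\rm uniq}=\nu_{\rm cov}$. For the models of the previous item this fails once $m\ge(2q+\varepsilon)\ln^2s$. For the pairwise (Potts) model on the complete graph, the change occurs at $k\sim8\ln^2s$.
- *The obstructions that remain* (Theorem 4.1). In every model, once $n\ge s^q\max\{\varepsilon\ln s,(1+\varepsilon)m/(2\ln s)\}$, with high probability each $\varphi\in B_+$ vanishing on the sample is a non-negative combination of indicators of empty cells.
- *All or nothing* (Theorem 5.3). In complete models with $m\ge\ln^2s$, the support of the extended MLE jumps at $n\sim s^qm/(2\ln s)$ from the sample itself to almost all of $\mathcal X$.

**Where the arguments come from.** For complete models the second term of $n^*$ is asymptotic to $\dim B/(2\ln|\mathcal X|)$. Donoho and Tanner [9] found this law for faces of a randomly projected simplex. Their theorem does not apply here, because the marginal polytope is deterministic.

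The lower bound starts from Hebb's rule for storing patterns [10]. That rule gives neither equal values at the sample points nor local maxima there, and most of Section 3 repairs these two defects. The exact repair is a least-squares certificate of the kind used in sparse recovery [11]. The random signs usually assumed there are replaced by exchangeability between disjoint blocks of variables. The passage to a subfamily maximizing $e(S)/|S|^{1+\eta}$ is borrowed from extremal graph theory; see [12]. The upper bound uses a truncated moment method, as for the random energy model, followed by a duality argument related to the certificate criterion of [1].

**What is not claimed.** Nothing is proved for fixed $s$, so in particular nothing for the cube, and nothing for $k\ge s^c$. For models outside the classes named in the first item, and with $m>2q\ln^2s$, we do not prove a lower bound matching $n^*$. Sampling is uniform except in Corollary 5.4.

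## 2. Preliminaries

The model may depend on $s$. "With high probability" (w.h.p.) means with probability tending to 1, and inequalities are asserted for large $s$. The letter $C$ denotes constants that depend only on $q$, on $\varepsilon$ and on constants already fixed. Note that $|\Delta|$, $|E|$ and $m\le k^{q-1}$ are all $s^{o(1)}$.

We write $\pi$ for the uniform probability on $\mathcal X$, and $N(c)$ for the number of sample points in a cell $c$. The *cells of $x$* are the $[x]_L$ with $L\in E$. Distances are Hamming distances. For $R\subseteq[k]$, $\partial R$ is the set of edges meeting $R$, and $\deg(i)=|\partial\{i\}|$.

The *Poisson sample of intensity $\lambda$* contains each $y\in\mathcal X$ with an independent Poisson multiplicity $\xi(y)$ of mean $\lambda s^{q-k}$. A cell of order $q$ then holds $\lambda$ points on average. We always have $\lambda=s^{o(1)}$. Given its size, the sample is i.i.d. uniform.

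Union bounds over sample points use the Mecke formula [13]. It says that the expected number of ordered $p$-tuples of sample points with a given property is $(\lambda s^q)^p$ times the probability that $p$ independent uniform points, added to the sample, have that property.

**Lemma 2.1.** *Let $\mathcal C$ be a family of distinct cells of order $q$. The expected number of incidences between $\mathcal C$ and those sample points that lie in two or more of its members is at most $|\mathcal C|^2\lambda/s$.*

*Proof.* Two distinct cells of order $q$ meet in a set of $\pi$-measure at most $s^{-q-1}$. Sum over ordered pairs of cells. □

**Lemma 2.2.** *Let $w\in\mathbb R^n$, and let $z$ be a uniformly random rearrangement of a fixed vector with sum zero. Then, for $y>0$,*
$$\mathbb P\big(|\langle w,z\rangle|>y\|w\|_2\|z\|_\infty\big)\le2e^{-y^2/32}.$$

*Proof.* This is the standard martingale argument for permutations. Reveal the entries of $z$ in order of decreasing $|w_j|$. Changing the outcome of step $j$ changes the conditional expectation by a difference of two entries of $z$, times $w_j$ minus the mean of the later entries of $w$. This is at most $4|w_j|\|z\|_\infty$. Apply Azuma's inequality. □

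Besides the inequalities of Chernoff, Azuma and McDiarmid, we quote two results.

**(Q1)** [14, Theorem 2]. Let $Z$ be a function of independent random variables, and let $Z^{(y)}$ be its value when the $y$-th variable is replaced by an independent copy. Put $V=\sum_y\mathbb E'(Z-Z^{(y)})^2$, where $\mathbb E'$ averages over the copies. Then $\|Z-\mathbb EZ\|_{2p}\le C\sqrt p\,\|V\|_p^{1/2}$ for $p\ge1$.

**(Q2)** [15, Theorem 5.62]. Let $A$ be a $D\times n$ matrix, $D\ge n$, with independent isotropic columns $A_j$ of norm $\sqrt D$. Then
$$\mathbb E\big\|D^{-1}A^{*}A-I\big\|\le\frac CD\Big(\ln n\cdot\mathbb E\max_j\sum_{l\ne j}\langle A_j,A_l\rangle^2\Big)^{1/2}.$$

## 3. The lower bound

**Theorem 3.1.** *Fix $0<\varepsilon<1$ and suppose that $|E|=mk$. Put $t=m^{1/(2q)}$ and $\delta=1/t+\ln k/\ln s$. Assume that*

1. *$m\ge\ln^2s$ and $\kappa\ln k=o(m)$;*
2. *$e(S)\le m|S|(|S|/k)^\eta$ for all $S$, where $0<\eta\le1$ and $\delta=o(\eta^2)$.*

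*Then w.h.p. the Poisson sample of intensity $\lambda=(1-\varepsilon)m/(2\ln s)$ has three properties. Its points are distinct, every function on it extends to a member of $B$, and it is the zero set of a member of $B_+$.*

The proof occupies this section. Put $\gamma=\varepsilon/32$. The hypotheses give
$$|\partial R|=|E|-e([k]\setminus R)\ge m|R|,\qquad k\le s^\delta,\qquad k^{-1/2}\le1/t\le\delta\to0,\qquad\lambda=o(m).$$

Let $X_1,\dots,X_n$ be the sample, and let $N^j$ count its points other than $X_j$. For $F\subseteq E$ define
$$D_j(y,F)=\sum_{L\in F}\big(N^j([y]_L)-\lambda\big),\qquad f_0(x)=\sum_{L\in E}\big(N([x]_L)-\lambda\big).$$
Whenever a pair $(j,x)$ is under discussion, $R$ is the set of coordinates in which $x$ differs from $X_j$, $r=|R|$, and $\partial=|\partial R|$. Then $\partial\ge mr$ and
$$f_0(x)-f_0(X_j)=-\partial+D_j(x,\partial R)-D_j(X_j,\partial R).\tag{3.1}$$
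The expected number of pairs with a given $r$ is at most $\lambda s^q(ks)^r$.

We first show that (3.1) is negative when $X_j$ is nearest to $x$ and $r$ exceeds a constant. We then repair $f_0$ near the sample points. Finally we make its values at the sample points exactly equal.

**Lemma 3.2.** *Let $\mathcal C$ be a family of at most $s^{1/3}$ cells of order $q$. Let $\Xi$ count the incidences between $\mathcal C$ and those sample points that lie in at most $\sqrt m$ of its members. For $0<\sigma=O(1)$, for every real $w$ and for either sign,*
$$\mathbb P\Big(\pm(\Xi-\lambda|\mathcal C|)>(1-16\gamma)\frac{\sigma|\mathcal C|}4+\frac{mw}\sigma\Big)\le2s^{-w}.$$

*Proof.* Let $\theta=\pm\sigma\ln s/m$, so that $\theta\to0$ and $|\theta|\sqrt m=O(1)$. By Lemma 2.1, the points in two or more cells contribute $o(1)$ to the logarithm of the Laplace transform. Hence
$$\ln\mathbb Ee^{\theta(\Xi-\lambda|\mathcal C|)}=\lambda|\mathcal C|(e^\theta-1-\theta)+o(1)\le(1-\varepsilon/2)\,|\theta|\,\sigma|\mathcal C|/4+o(1).$$
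Apply Markov's inequality. □

**Lemma 3.3.** *The following hold w.h.p.*

1. *Any two sample points agree in at most $4q$ coordinates.*
2. *Every cell of order $v\le q$ holds at most $C\lambda s^{q-v}$ sample points.*
3. *For every pair $(j,x)$, at most $C(r+1)$ sample points other than $X_j$ lie in two or more cells of $x$.*
4. *$|D_j(X_j,\partial R)|\le C(1/|R|+\delta)^{1/2}|\partial R|$ for all $j$ and all $R\neq\emptyset$.*
5. *$|D_j(X_j,E[T]\setminus E[O])|\le C\sqrt\delta\,m|T|$ for all $j$ and all $O\subseteq T$ with $|T|\ge t$.*
6. *Fix a constant $d$ and a deterministic list of at most $s$ pairs $(F,\sigma)$ with $\sigma=O(1)$. For every pair on the list, every $j$, and every $y$ within distance $d$ of $X_j$,*
$$|D_j(y,F)|\le\sigma|F|/4+(d+q+2)m/\sigma.$$

*Given any sample size $n\le2\lambda s^q$, statements (1) and (2) fail with probability $O(s^{-2q})$.*

*Proof.* Statement (1) fails with probability at most $n^2(k/s)^{4q+1}$. Statement (2) is Chernoff's bound, since $\lambda\ge(1-\varepsilon)\ln s/2$. By Lemma 2.1, the count in (3) is Poisson with mean at most $s^{-1/2}$, so it reaches $p$ with probability at most $s^{-p/2}$. Sum over pairs.

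Under (1), a sample point other than $X_j$ lies in $O(1)$ cells of any $y$ within distance $d$ of $X_j$, so Lemma 3.2 applies to $D_j(y,F)$. Hence, for fixed $F,\sigma,w$, the probability that (1) holds and that
$$|D_j(y,F)|>\sigma|F|/4+m(w+d+q+1)/\sigma$$
for some such $j$ and $y$ is at most $s^{-w-1/2}$.

For (6) take $w=1$. For (4) take $d=0$, $\sigma=(1/|R|+\delta)^{1/2}$ and $w=3|R|\ln k/\ln s$. For (5) take $d=0$, $\sigma=\sqrt\delta$ and $w=3|T|\ln k/\ln s$. In (4) and (5) the sum of $s^{-w}$ over all choices of sets is bounded. □

Given $(j,x)$, call a sample point other than $X_j$ *heavy* if it agrees with $x$ in at least $t$ coordinates, and *light* otherwise. A light point lies in at most $t^q=\sqrt m$ cells of $x$. Let $\Sigma$ be the total number of agreements between $x$ and the heavy points.

**Lemma 3.4.** *There is a constant $r_0$ such that w.h.p. the following hold whenever $x$ is not a sample point and $X_j$ is a sample point nearest to $x$.*

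1. *$\Sigma\le2r$.*
2. *If $r\ge r_0$, then $f_0(x)-f_0(X_j)\le-3\gamma\eta\,\partial$.*
3. *If $r=r_0$, then $D_j(x,\partial R)\le(1-7\gamma)\partial$ and $|D_j(X_j,\partial R)|\le\gamma\partial/4$.*

*Proof.* For $S\subseteq[k]$ and $y\in[s]^S$, let $\Sigma(y)$ be the total number of agreements between $y$ and the sample points that agree with it in at least $t$ coordinates. Put $\delta'=(q+4)\delta$. Since $k\le s^\delta$ and $\delta t\ge1$,
$$\ln\mathbb E\,s^{(1-\delta')\Sigma(y)}\le\sum_{t\le v\le k}\lambda s^qk^vs^{-\delta'v}\le ks^{-2}.\tag{3.2}$$
By Markov's inequality and a union bound, w.h.p.
$$(1-\delta')\Sigma(y)\le(1+2\delta)|S|+1\quad\text{for all }S\text{ and }y.\tag{3.3}$$

Put $T_0=[k]\setminus R$. Let $T_1,\dots,T_l$ be the sets on which the heavy points agree with $x$, ordered by a fixed rule. Then $l\le\delta\Sigma$. Put $O_i=T_i\cap(T_0\cup\dots\cup T_{i-1})$.

Apply (3.3) to the restriction of $x$ to $T_1\cup\dots\cup T_l$, and use $|T_i\cap T_0|\le4q$. This gives $\sum_i|O_i|\le C\delta\Sigma$. The sets $T_i\setminus O_i$ are disjoint subsets of $R$, so (1) follows.

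Since $X_j$ is nearest, $|T_i|\le\min(k-r,\,r+4q)\le2k/3$. Hypothesis 2 therefore gives
$$e(T_i)\le(1-\eta/3)\,m|T_i|.\tag{3.4}$$

The sets $F_i=E[T_i]\setminus E[O_i]$ are disjoint subsets of $\partial R$. Let $F$ be the rest of $\partial R$. For $L\in F_i$, the cell $[x]_L$ is a cell of the $i$-th heavy point. Lemma 3.3(5), applied to that point, yields
$$\sum_iD_j(x,F_i)\le\partial-|F|+C\sqrt\delta\,m\Sigma.\tag{3.5}$$

Now consider the cells $[x]_L$ with $L\in F$. The heavy points have at most $\sum_ie(O_i)\le C\delta m\Sigma$ incidences with them.

For fixed $X_j$ and $x$, the light points are independent of the heavy ones, and the heavy ones determine $F$ and $\Sigma$. Condition on the heavy points. Apply Lemma 3.2 to the incidences of the light points, which are at most $\Xi$, with
$$\sigma=2,\qquad w=(1+2\delta)r+q+1-(1-\delta')\Sigma.$$
By (3.2), the unconditional probability of failure is at most $4s^{-(1+2\delta)r-q-1}$. Summed over pairs, this is $o(1)$. So w.h.p., for all the pairs considered,
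$$D_j(x,F)\le(\tfrac12-8\gamma)|F|+\tfrac12m(r-\Sigma)+C(\delta+1/r)\partial.\tag{3.6}$$

By (3.4),
$$|F|\ge\partial-(1-\eta/3)m\Sigma\ge m(r-\Sigma)+\eta m\Sigma/3.$$
Adding (3.5) and (3.6), and using $\sqrt\delta=o(\eta)$, we obtain
$$D_j(x,\partial R)-\partial\le-8\gamma|F|-\eta m\Sigma/7+C(\delta+1/r)\partial.\tag{3.7}$$

If $\Sigma=0$, then $|F|=\partial$. By (3.7) and Lemma 3.3(4), both inequalities in (3) then hold for all $r\ge r_0$, provided $r_0$ is a large enough constant. With (3.1) they give (2). The case $r=r_0$ has $\Sigma=0$ by Lemma 3.3(1), so (3) is proved.

If $\Sigma>0$, then $r\ge t/2$. Since $|F|+m\Sigma\ge\partial$, the right side of (3.7) is at most $-4\gamma\eta\partial+C\delta\partial$. Also $|D_j(X_j,\partial R)|\le C\sqrt\delta\,\partial$. Now (3.1) gives (2). □

**The local repair.** Put $\sigma_0=16(r_0+q+2)/\gamma$ and $\beta=\gamma/(8q\sigma_0)$. There are disjoint sets of variables $V_0,\dots,V_q$ such that, for each $b$:

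- $e(V_b)\ge\beta^q|E|/2$;
- for each $i$, at most $2q\beta\deg(i)$ edges through $i$ contain another variable from $V_b$.

To see this, put each variable in each $V_b$ with probability $\beta$, independently for different variables. We have $m\le\deg(i)\le k\kappa$. By McDiarmid's inequality, each of the $O(k)$ requirements therefore fails with probability at most $\exp(-m/(C\kappa))=o(1/k)$.

Fix such sets. Let $b(i)=1$ for $i\in V_0$, and $b(i)=0$ otherwise. Let $E_i$ consist of the edges through $i$ that avoid $V_{b(i)}$. Write $X_j^{i\to a}$ for $X_j$ with its $i$-th coordinate set to $a$, and put
$$h(j,i,a)=D_j(X_j^{i\to a},E_i).$$
By Lemma 3.3(6), w.h.p. $|h(j,i,a)|\le C_0\deg(i)/2$ for all triples, where $C_0$ is a constant.

Also, w.h.p., whenever $1\le|R|\le r_0$ and $y$ agrees with $X_j$ outside $R$,
$$\Big|D_j(y,\partial R)-\sum_{i\in R}h(j,i,y_i)\Big|\le\frac{\gamma|\partial R|}4,\qquad|\partial R|\le\sum_{i\in R}\deg(i)\le(1+o(1))|\partial R|.\tag{3.8}$$
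The second statement holds because $\kappa=o(m)$. For the first, let $E_i'$ be the edges of $E_i$ that contain no other variable of $R$. The difference to be bounded equals
$$D_j\Big(y,\ \partial R\setminus\bigcup_iE_i'\Big)-\sum_{i\in R}D_j\big(X_j^{i\to y_i},\,E_i\setminus E_i'\big).$$
These $|R|+1$ terms involve at most $4q\beta|\partial R|$ edges in all. Apply Lemma 3.3(6) with $d=r_0$ and $\sigma=\sigma_0$.

Call a triple $(j,i,a)$

- *low* if $a=X_{ji}$ and $h(j,i,a)<-\gamma\deg(i)$;
- *high* if $a\ne X_{ji}$ and $h(j,i,a)>(1-4\gamma)\deg(i)$.

The cells of the triple are the $[X_j^{i\to a}]_L$ with $L\in E_i$. Let $f_+$ be the sum, over all low triples, of the indicators of their cells. Define $f_-$ in the same way from the high triples, and put
$$f_1=f_0+2C_0(f_+-f_-)\in B.$$

**Lemma 3.5.** *The following hold w.h.p.*

1. *For each $j$, fewer than $r_0$ variables occur in low triples $(j,i,a)$, and fewer than $r_0$ occur in high ones. All these variables have $\deg(i)\le Cm$.*
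2. *$f_-(X_j)\le C$ for all $j$.*
3. *For every pair $(j,x)$, at most $C(r+1)$ sample points other than $X_j$ both have a low triple and lie in a cell of $x$.*

*Proof.* (1) By (3.8), a set $R$ of $r_0$ variables of either kind would contradict Lemma 3.4(3). The bound on the degrees follows from Lemma 3.3(6) with $\sigma=\gamma$.

(2) A high triple $(l,i,a)$ contributes to $f_-(X_j)$ only if $l\ne j$ and $a=X_{ji}$, and $X_l$ agrees with $X_j$ on $L\setminus\{i\}$ for some edge $L\ni i$. By (1) and Lemma 3.3(1), each $l$ contributes $O(1)$. So it is enough to exclude $p=\lceil q/\gamma\rceil$ distinct contributing points.

The expected number of choices of $X_j$ and of $p$ such points, with their variables $i_1,\dots,i_p$ and their edges, is at most $\lambda s^q(q|E|\lambda s)^p$. Let $\mathcal C$ be the union of the cells of the $p$ triples, and delete the $p+1$ chosen points from the sample.

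By Lemma 3.3(1), two of the triples share $O(1)$ cells, and each sample point lies in $O(1)$ members of $\mathcal C$. By Lemma 3.3(2), each shared cell accounts for $O(\lambda)=o(m)$. If all $p$ triples are high, the remaining sample therefore satisfies
$$\Xi-\lambda|\mathcal C|>(1-5\gamma)\sum_v\deg(i_v)\ge(\tfrac12-8\gamma)|\mathcal C|+(\tfrac12+3\gamma)mp.$$
By Lemma 3.2 with $\sigma=2$, this has probability at most $2s^{-(1+6\gamma)p}$. The expected number of bad choices is at most $s^{q-6\gamma p+o(1)}=o(1)$.

(3) Fix $(X_j,x)$ and put $p=\lceil6(q+1)(r+1)/\gamma^2\rceil$. For $v\le p$, choose a cell $c_v$ of $x$, a sample point $y_v\in c_v$ and a variable $i_v$. The expected number of choices is at most $(|E|\lambda k)^p$, and in the Mecke formula the $y_v$ are independent and uniform in the $c_v$.

Call $v$ *fresh* if $y_v$ shares no cell other than $c_v$ with an earlier chosen point. Given the earlier points, this fails with probability at most $p|E|/s$. For fresh $v$, take the cells $[y_v]_L\neq c_v$ with $L\in E_{i_v}$. These families are disjoint; let $\mathcal C$ be their union.

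Deleting points from the sample only lowers counts, and omitting $c_v$ raises a centred sum by at most $\lambda$. So if each $y_v$ has a low triple at $i_v$, the remaining sample satisfies
$$\Xi-\lambda|\mathcal C|\le-\tfrac34\gamma\sum_{v\text{ fresh}}\deg(i_v).$$
If $p'$ indices are fresh, Lemma 3.2 with $\sigma=\gamma$ bounds the probability of this by $2s^{-\gamma^2p'/2}$. The expected number of bad choices is thus at most
$$2(|E|\lambda k)^p\big(s^{-\gamma^2/2}+p|E|/s\big)^p\le s^{-\gamma^2p/3}.$$
Summed over pairs, this is $o(1)$. □

**Lemma 3.6.** *W.h.p. $f_+(X_j)\le Cm$ for all $j$, and*
$$f_1(x)\le f_1(X_j)-2\gamma\eta\,\partial$$
*whenever $X_j$ is a sample point nearest to $x$.*

*Proof.* The first claim follows from Lemma 3.3(1) and Lemma 3.5(1) and (3), the last with $x=X_j$.

For the second, let $r\ge1$. Consider the part of $f_+(x)$ that comes from edges in $\partial R$. It is due to sample points other than $X_j$. At most $C(r+1)$ light points contribute, each at most $C\sqrt m$. At most $\delta\Sigma\le2\delta r$ heavy points contribute, each at most $Cm$. So this part is at most $C\delta\partial$. Also $f_-(X_j)\le C\le\delta\partial$.

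All other terms of $f_+-f_-$ either cancel between $x$ and $X_j$ or act in our favour. If $r\ge r_0$, the claim now follows from Lemma 3.4(2).

If $r<r_0$, then (3.1) and (3.8) give
$$f_0(x)-f_0(X_j)\le-\partial+\gamma\partial/2+\sum_{i\in R}\big(h(j,i,x_i)-h(j,i,X_{ji})\big).$$
If $(j,i,X_{ji})$ is not low and $(j,i,x_i)$ is not high, the $i$-th summand is at most $(1-3\gamma)\deg(i)$. Otherwise it is at most $C_0\deg(i)$. In that case the triple concerned lowers $f_1(x)-f_1(X_j)$ by at least
$$2C_0(|E_i|-r\kappa)\ge C_0\deg(i).$$
Using (3.8) once more, $f_1(x)-f_1(X_j)\le-2\gamma\partial$. □

**Making the values equal.** Every edge avoids one of $V_0,\dots,V_q$. Assign each term of $f_0$ to the first block that its edge avoids, and each triple $(j,i,a)$ to the block $b(i)$. This gives
$$f_1=f^{(0)}+\dots+f^{(q)},$$
where $f^{(b)}$ depends only on the coordinates outside $V_b$. It is built from the sample's coordinates outside $V_b$, without reference to the order of the sample points.

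Fix $b$. Let $z_j$ be $f^{(b)}(X_j)$ minus the average of these values over the sample. Lemma 3.3(6) with $\sigma=k^{-1/2}$, together with Lemmas 3.5(2) and 3.6, gives w.h.p.
$$\|z\|_\infty\le C|E|/\sqrt k.\tag{3.9}$$

**Lemma 3.7.** *W.h.p. the sample admits interpolation of arbitrary values by $B$. Moreover, there is $g_b\in B$ with $g_b(X_j)=z_j$ for all $j$, such that*
$$|g_b(x)-g_b(X_j)|\le C\partial/\sqrt k$$
*whenever $X_j$ is nearest to $x$.*

*Proof.* Condition on the sample size $n\le2\lambda s^q$. Put $e'=e(V_b)\ge|E|/C$, and define
$$K(x,y)=\#\{L\in E[V_b]:[x]_L=[y]_L\},\qquad M=\big(K(X_j,X_l)\big)_{j,l}.$$
By Lemma 3.3(1) and (2),
$$\sum_{l\neq j}M_{jl}^2\le C\lambda|E|.\tag{3.10}$$

We first show that $M\succeq(e'/2)I$ w.h.p. Choose $\psi_1,\dots,\psi_{s-1}$ so that, together with the constant 1, they form an orthonormal basis for the uniform measure on $[s]$. Let $A_j$ list the products $\prod_{i\in L}\psi_{a_i}(X_{ji})$ over $L\in E[V_b]$ and $a\in[s-1]^L$. These vectors are independent and isotropic, and have norm $\sqrt D$ in dimension $D=e'(s-1)^q\ge n$.

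The matrix $M^\circ=s^{-q}A^*A$ has entries
$$M^\circ_{jl}=\sum_{L\in E[V_b]}\ \prod_{i\in L}\big(1_{X_{ji}=X_{li}}-1/s\big).$$
Expanding each cell indicator as a product shows that $M-M^\circ$ is positive semidefinite.

Suppose Lemma 3.3(1) and (2) hold. For $v<q$, at most $Ck^v\lambda s^{q-v}$ points agree with $X_j$ in exactly $v$ coordinates, and for these $|M^\circ_{jl}|\le|E|s^{v-q}$. There are at most $Ck^q\lambda$ other points, and for these $|M^\circ_{jl}|\le M_{jl}+|E|/s$. So (3.10) holds for $M^\circ$ too.

The exceptional event has probability $O(s^{-2q})$, so it adds $o(1)$ to the expectation in (Q2). Hence
$$\mathbb E\|D^{-1}A^*A-I\|\le C(\lambda\ln s/|E|)^{1/2}\le C/\sqrt k,$$
which proves the claim. In particular $M$ is invertible, which gives the first assertion of the lemma.

Put $\alpha=M^{-1}z$ and $g_b=\sum_l\alpha_lK(\cdot,X_l)$. Condition also on the coordinates of the sample in $V_b$. The vector $z$ is independent of these coordinates and is exchangeable. So Lemma 2.2 applies to $\langle w,\alpha\rangle=\langle M^{-1}w,z\rangle$ for any $w$ determined by them. On the event that (3.9) holds and $M\succeq(e'/2)I$, it gives, for $y\ge1$,
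$$|\langle w,\alpha\rangle|\le C\|w\|_2\sqrt{y\ln s/k},\tag{3.11}$$
except with probability $2s^{-y}$.

Let $w$ be the $j$-th column of $M-e'I$. Then $e'\alpha_j=z_j-\langle w,\alpha\rangle$. By (3.9), (3.10) and (3.11) with $y=q+1$, w.h.p.
$$\|\alpha\|_\infty\le C/\sqrt k.$$

Now take a pair $(j,x)$. Put $R'=R\cap V_b$ and $F=E[V_b]\cap\partial R'$. Only the edges in $F$ contribute to $g_b(x)-g_b(X_j)$, so we may assume $R'\ne\emptyset$. The difference is a signed sum of the $\alpha_l$, over the incidences of the sample with two families of cells: $\{[x]_L:L\in F\}$ and $\{[X_j]_L:L\in F\}$. We split it into three parts.

- The point $X_j$ has $|F|\le\partial$ incidences.
- The other points that lie in two or more cells of the same family have at most $C(r+1)\sqrt m+m\Sigma\le C\partial$ incidences. This uses Lemma 3.3(1) and (3) and Lemma 3.4(1).
- The remaining incidences contribute $\langle w,\alpha\rangle$. Here $w$ is determined by $j$, by $x$ restricted to $V_b$, and by the sample's coordinates in $V_b$. By Lemma 3.3(2), $\|w\|_2^2\le C\lambda|F|$.

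The first two parts are at most $C\partial\|\alpha\|_\infty\le C\partial/\sqrt k$. For the third, there are at most $n(ks)^{|R'|}$ vectors $w$ with a given $|R'|$. Apply (3.11) to all of them with $y=(q+3)|R'|$. This gives
$$|\langle w,\alpha\rangle|\le C\sqrt{\lambda|F|\,r\ln s/k}\le C\partial/\sqrt k.\qquad\square$$

*Proof of Theorem 3.1.* The function $f=f_1-\sum_bg_b$ is constant on the sample. Since $k^{-1/2}\le\delta=o(\eta)$, Lemmas 3.6 and 3.7 show that $f$ is strictly smaller at every other point. Take $\varphi=f(X_1)-f$. Distinctness of the points is Lemma 3.3(1), and interpolation is Lemma 3.7. □

## 4. The upper bound

Call a sample *tame* if every $\varphi\in B_+$ that vanishes on it is a non-negative combination of indicators of empty cells of $\Delta$. Adding points preserves tameness, because a cell that becomes occupied must receive the coefficient zero. A tame sample is a set of uniqueness exactly when no cell is empty.

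**Theorem 4.1.** *Fix $\varepsilon>0$, and let $\Delta$ be any model of order $q$ with $k=s^{o(1)}$. If*
$$n\ge s^q\max\Big\{\varepsilon\ln s,\ \frac{(1+\varepsilon)m}{2\ln s}\Big\},$$
*then $n$ independent uniform points are tame w.h.p.*

Since $\varepsilon$ is arbitrary and tameness is monotone, it suffices to treat the Poisson sample of intensity
$$\lambda=\max\Big\{\varepsilon\ln s,\ \frac{(1+\varepsilon)m}{2\ln s}\Big\},\qquad0<\varepsilon\le\tfrac12.$$
The first lemma shows that an approximate certificate is enough.

**Lemma 4.2.** *Let $\zeta<1/(2^{q+2}|\Delta|)$, and let $\mu\ge0$ be a measure on $\mathcal X$. Suppose that every cell $c$ of $\Delta$ satisfies the following.*

1. *At most a proportion $\zeta$ of $c$ lies in empty cells other than $c$.*
2. *If $c$ is empty, then $\mu(c)=0$. Otherwise $|N(c)-\mu(c)-\frac12s^q\pi(c)|\le\zeta s^q\pi(c)$.*

*Then the sample is tame.*

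*Proof.* Let $\varphi\in B_+$ vanish on the sample. Among all representations $\varphi=\sum_cf_c1_c$, choose one that minimizes
$$\|f\|=\sum_{c\text{ occupied}}|f_c|\,\pi(c).$$
Let $\psi$ be the part of the sum that comes from occupied cells. Outside the empty cells $\psi=\varphi\ge0$. So (1) gives $\pi(|\psi|)\le\pi(\psi)+2\zeta\|f\|$.

The orthogonal decomposition of $\psi$ is
$$\psi=\sum_{L\in\Delta}\psi_L,\qquad\psi_L=\sum_{T\subseteq L}(-1)^{|L\setminus T|}\,\pi(\psi\mid x_T).$$
Each $\psi_L$ is a combination of indicators of the cells $[x]_L$, and $\pi(|\psi_L|)\le2^q\pi(|\psi|)$. This gives another representation of $\varphi$. By minimality,
$$\|f\|\le2^q|\Delta|\big(\pi(\psi)+2\zeta\|f\|\big).$$

On the other hand, (2) gives
$$0\ge\sum_j\varphi(X_j)-\mu(\varphi)=\sum_{c\text{ occupied}}f_c\big(N(c)-\mu(c)\big)\ge s^q\big(\tfrac12\pi(\psi)-\zeta\|f\|\big).$$
Hence $\|f\|\le2^{q+2}|\Delta|\zeta\|f\|$, and so $\|f\|=0$. Thus $\varphi$ is a combination of indicators of empty cells. By (1), each empty cell has a point that lies in no other, so the coefficients are non-negative. □

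We now construct $\mu$. Let $N$ be Poisson with mean $\lambda$, and put
$$\bar\lambda=\mathbb E(N-\tfrac12)_+=\lambda-\tfrac12+\tfrac12e^{-\lambda},\qquad\omega(v)=(v-\tfrac12)_+/\bar\lambda,\qquad\rho_L(x)=\omega\big(N([x]_L)\big).$$
Let $\tau=\varepsilon/8$. Call $x$ *admissible* if

- (a) no sample point lies in two cells of $x$;
- (b) $\rho_L(x)\le\ln s$ for every $L\in E$;
- (c) $\prod_{L\in E[S]}\rho_L(x)\le s^{(1-\tau)|S|}$ for every $S\subseteq[k]$.

Put $W(x)=\prod_{L\in E}\rho_L(x)$ for admissible $x$, and $W(x)=0$ otherwise. Our measure is $\mu(x)=\bar\lambda s^{q-k}W(x)$.

Fix a cell $c$ of $\Delta$, with coordinate set $R$. We define a quantity $Z$ in two cases.

- If $|R|<q$, put $Z=\pi(W\mid c)$.
- If $R\in E$, condition on the sample points in $c$, assume $1\le N(c)\le\bar\lambda\ln s$, and put $Z=\pi(W\mid c)/\omega(N(c))$.

The next two lemmas are uniform in $c$ and in the conditioning.

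**Lemma 4.3.** *$|\mathbb EZ-1|\le s^{-\tau^2}$.*

*Proof.* If $R\in E$, discard those $x\in c$ for which a conditioned point lies in a second cell of $x$. They have $W(x)=0$ and form a proportion at most $s^{-1+o(1)}$ of $c$. Fix any other $x\in c$.

By Lemma 2.1, (a) holds with probability $1-s^{-1+o(1)}$. This event is independent of the numbers $N_L$, for $L\in E\setminus\{R\}$, of points that lie in $[x]_L$ and in no other cell of $x$. The $N_L$ are independent Poisson variables with means in $[\lambda(1-|E|/s),\lambda]$. Hence
$$1-s^{-1+o(1)}\le\mathbb E\prod_L\omega(N_L)\le1.$$
It remains to bound the part of this expectation on which (b) or (c) fails. For (b) it is $O(|E|/s)$, by the Poisson tail bound.

For (c), use the inequality
$$(1+v)^{1+\tau}\le1+(1+\tau)v+\tfrac12\tau(1+\tau)v^2+|v|^3\qquad(v\ge-1).$$
It follows from Taylor's formula for $v\ge0$, and from the binomial series for $v<0$. Take $v=\omega(N)-1$. This has mean zero, variance at most $\lambda/\bar\lambda^2$, and third absolute moment $O(\lambda^{-3/2})$. Therefore
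$$\mathbb E\,\omega(N_L)^{1+\tau}\le\mathbb E\,\omega(N)^{1+\tau}\le\exp\Big(\frac{\tau(1+\tau+o(1))}{2\lambda}\Big).$$

We have $e(S)\le2\lambda|S|\ln s/(1+\varepsilon)$. So the part on which (c) fails for a given nonempty $S$ is at most
$$(\ln s)\,s^{-\tau(1-\tau)|S|}\,s^{\tau(1+\tau+o(1))|S|/(1+\varepsilon)}\le(\ln s)\,s^{-2\tau^2|S|}.$$
The factor $\ln s$ allows for $\rho_R$. The sum over $S$ is at most $s^{-2\tau^2+o(1)}$. □

**Lemma 4.4.** *For each fixed integer $p\ge1$, $\|Z-\mathbb EZ\|_{2p}\le s^{-1/2+o(1)}$.*

*Proof.* Let $c'\ne c$ be a cell of an edge $L'$, with $c\cap c'\neq\emptyset$. Put $Q=R\cup L'$ and $E_0=\{R,L'\}\cap E$. Delete the sample points in $c'$, and also those in $c$ if $R\in E$. Let $\rho_L^\circ$ be the weights of the reduced sample, and put
$$\Lambda=4\bar\lambda^2+(\ln s)^{(4q/\tau)^q}=s^{o(1)}.$$
For $x\in c\cap c'$, define $\widehat W(x)=\prod_{L\in E\setminus E_0}\rho^\circ_L(x)$ if the reduced sample satisfies (a) and
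$$\prod_{L\in E[S]\setminus E_0}\rho_L^\circ(x)\le\Lambda\,s^{(1-\tau/2)|S\setminus Q|}\quad\text{for all }S.\tag{4.1}$$
Otherwise put $\widehat W(x)=0$.

We claim that $W(x)\le(\ln s)^2\widehat W(x)$. Suppose $W(x)>0$. By (a), $\rho_L^\circ(x)=\rho_L(x)$ for $L\notin E_0$. The two possible remaining factors lie between $1/(2\bar\lambda)$ and $\ln s$. Now (4.1) follows from (c) when $|S|\ge4q/\tau$, and from (b) for smaller $S$. This proves the claim.

Put $\widehat Z_{c'}=\pi(\widehat W\mid c\cap c')$. We show that every fixed moment of $\widehat Z_{c'}$ is at most $s^{o(1)}$. Take $x^1,\dots,x^p\in c\cap c'$. Let $S_v$ consist of $Q$ and the coordinates in which $x^v$ agrees with some earlier point of the list. Bound the factors of $\widehat W(x^v)$ inside $S_v$ by (4.1). The remaining cells $[x^v]_L$, with $L\not\subseteq S_v$, are all distinct.

Condition on the points that lie in two or more of these cells, and let $Y$ be their number. By Lemma 2.1, $Y$ is Poisson with mean $o(1)$. Under (a), each such point lies in at most $p$ of the cells. The other points give independent Poisson counts of mean at most $\lambda$. Since $\omega$ is increasing and $1/\bar\lambda$-Lipschitz, the product of the remaining factors, on the event (a), has expectation at most $\mathbb Ee^{pY/\bar\lambda}\le2$.

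Now average over $x^p,\dots,x^1$ in turn. Each coordinate outside $Q$ belongs to $S_v$ with probability at most $p/s$, independently. So
$$\mathbb E\widehat Z_{c'}^{\,p}\le2\Lambda^p(1+ps^{-\tau/2})^{kp}\le s^{o(1)}.$$

Apply (Q1) to the unconditioned variables $\xi(y)$. Changing $\xi(y)$ affects $W(x)$ only if $y$ lies in a cell $c'$ of $x$, and it does not affect $\widehat Z_{c'}$ for $c'\ni y$. Hence
$$|Z-Z^{(y)}|\le s^{o(1)}\,1_{\xi(y)\ne\xi'(y)}\sum_{c'\ni y}\pi(c'\mid c)\,\widehat Z_{c'}.$$
The copy $\xi'(y)$ differs from $\xi(y)$ with probability at most $\xi(y)+\mathbb E\xi(y)$. By the Cauchy–Schwarz inequality,
$$V\le s^{o(1)}\sum_{c'}\big(N(c')+\lambda\big)\,\pi(c'\mid c)^2\,\widehat Z_{c'}^{\,2}.$$
Finally $\pi(c'\mid c)\le1/s$ and $\sum_{c'}\pi(c'\mid c)\le|E|$. So $\|V\|_p\le s^{-1+o(1)}$. □

*Proof of Theorem 4.1.* We check Lemma 4.2 with $\zeta=s^{-\tau^2/2}$. There are $s^{q+o(1)}$ cells. By Chernoff's bound, w.h.p. each cell of order $q$ has $N(c)\le\bar\lambda\ln s$, and each cell of lower order has
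$$N(c)=\lambda s^q\pi(c)\big(1+O(s^{-1/3})\big).$$
In particular, only cells of order $q$ can be empty.

Fix a cell $c$ and an edge $L$ other than its coordinate set. The cells of $L$ divide $c$ into at least $s$ equal parts. These cells are empty independently, each with probability $e^{-\lambda}\le s^{-\varepsilon}$. By Chernoff's bound, w.h.p. at most a proportion $2s^{-\varepsilon}$ of them are empty, for all $c$ and $L$. This gives condition (1).

By Lemma 4.3, and Lemma 4.4 with $p=2q+4$, w.h.p. $|Z-1|\le2s^{-\tau^2}$ for all occupied cells. There are three cases for condition (2).

- An empty cell has $\mu(c)=0$, since $\omega(0)=0$.
- An occupied cell of order $q$ has $\mu(c)=(N(c)-\frac12)Z$ and $s^q\pi(c)=1$.
- A cell of lower order has $\mu(c)=\bar\lambda s^q\pi(c)Z$, where $|\lambda-\bar\lambda-\frac12|\le s^{-\varepsilon}$.

In each case (2) follows. □

## 5. The threshold, and two controls

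**Theorem 5.1.** *Fix $\varepsilon>0$. Let $\Delta$ be any model of order $q$ with $k=s^{o(1)}$ and $m\le(2q-\varepsilon)\ln^2s$. Then $\nu_{\rm uniq}=\nu_{\rm cov}$ w.h.p. Moreover, for every real $y$,*
$$\mathbb P\Big(\nu_{\rm uniq}\le s^q\big(\ln(|E|s^q)+y\big)\Big)\to e^{-e^{-y}}.$$

*Proof.* Take the Poisson sample of intensity $\lambda=\ln(|E|s^q)+y$. W.h.p. no cell of order less than $q$ is empty. By Lemma 2.1, any $p$ distinct cells of order $q$ are all empty with probability $e^{-p\lambda+o(1)}$. So the factorial moments of the number of empty cells converge to $e^{-py}$, and this number is asymptotically Poisson with mean $e^{-y}$.

The sample size is w.h.p. within $o(s^q)$ of its mean. The stated limit law therefore holds for $\nu_{\rm cov}$. This argument does not use the bound on $m$, so in every model with $k=s^{o(1)}$,
$$\nu_{\rm cov}\sim qs^q\ln s\quad\text{in probability}.\tag{5.1}$$

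By Theorem 4.1, w.h.p. the sample is tame from time $(q-\varepsilon/4)s^q\ln s$ on. By (5.1), this time precedes $\nu_{\rm cov}$ w.h.p. □

**Theorem 5.2.** *Let $\Delta$ be a model of order $q\ge2$, with $q$ fixed and $s\to\infty$. Assume one of the following:*

- *(a) $\Delta$ is complete and $k=s^{o(1)}$;*
- *(b) $\ln k=o\big((\ln s)^{1/(2q)}\big)$, and either $q=2$ or $\kappa\ln k=o(m)$.*

*Then*
$$\frac{\nu_{\rm uniq}}{s^q\max\{q\ln s,\ m/(2\ln s)\}}\to1\quad\text{in probability}.$$
*If also $m\ge(2q+\varepsilon)\ln^2s$ for a fixed $\varepsilon>0$, then $\nu_{\rm uniq}>\nu_{\rm cov}$ w.h.p.*

*Proof.* The upper bound follows from Theorem 4.1 and (5.1). When $m\le2q\ln^2s$, the lower bound is (5.1). Passing to subsequences, we may therefore assume $m>2q\ln^2s$.

In case (a), $m=\binom kq/k$, so $k\to\infty$. We have $m/\kappa=(k-1)/(q(q-1))$ and $e(S)\le|E|(|S|/k)^q$. So Theorem 3.1 applies with $\eta=1$.

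In case (b), put $\ell=(\ln s)^{1/(2q)}$ and $\eta=(\ell\ln k)^{-1/2}$. Then $\eta\ln k\to0$ and $\ell^{-2}=o(\eta^2)$. Choose a set $S_0$ that maximizes $e(S)/|S|^{1+\eta}$, and put $m'=e(S_0)/|S_0|$. Then
$$m\ge m'\ge mk^{-\eta}=(1-o(1))m,$$
and $e(S)\le m'|S|(|S|/|S_0|)^\eta$ for all $S\subseteq S_0$.

For the model generated by $E[S_0]$ on the variables in $S_0$, the parameter $\delta$ is at most $2\ell^{-2}$. The codegree hypothesis is inherited, and it is automatic for $q=2$, where $\kappa=1$. So Theorem 3.1 applies to this submodel, whose functions belong to $B$.

In both cases, for every $\varepsilon>0$, w.h.p. a nonzero member of $B_+$ vanishes on a Poisson sample of more than $(1-\varepsilon)s^qm/(2\ln s)$ points. This gives the lower bound. The last assertion follows from the threshold and (5.1). □

Following [3], let $\overline U$ be the set of common zeros of all $\varphi\in B_+$ that vanish on $U$. This is the support of the extended MLE.

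**Theorem 5.3.** *Fix $\varepsilon>0$. Let $\Delta$ be complete, with $k=s^{o(1)}$ and $m\ge\ln^2s$, and let $U=\{X_1,\dots,X_n\}$.*

1. *If $n\le(1-\varepsilon)s^qm/(2\ln s)$, then w.h.p. $\overline U=U$, and the sample is the only non-negative real table with its $q$-way margins.*
2. *If $n\ge(1+\varepsilon)s^qm/(2\ln s)$, then w.h.p. $\overline U$ consists of all points that lie in no empty cell, and $\pi(\overline U)=1-o(1)$.*

*Proof.* (1) W.h.p. $U$ is contained in a Poisson sample $U'$ to which Theorem 3.1 applies with $\varepsilon/2$ and $\eta=1$. Let $\varphi\in B_+$ have zero set $U'$. Let $\psi\in B$ equal 0 on $U$ and 1 on $U'\setminus U$. For small $a>0$, the function $\varphi+a\psi$ is non-negative and has zero set $U$.

A non-negative table with the same margins as the sample gives this function the sum zero, so it is supported on $U$. Its entries on $U$ are then determined by the margins, because every function on $U$ extends to $B$.

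(2) The description of $\overline U$ is Theorem 4.1. The expected measure of the union of the empty cells is at most $|E|e^{-n/s^q}\le|E|s^{-1/2}$. □

We end with two controls. The first shows that Theorem 5.1 does not depend on exact uniformity of the sampling law.

**Corollary 5.4.** *Let $k=s^{o(1)}$ and $m=o(\ln^2s)$. Suppose the observations are i.i.d. from a law that is at least $\theta\pi$ pointwise, for a fixed $\theta>0$. Then $\nu_{\rm uniq}=\nu_{\rm cov}$ w.h.p.*

*Proof.* Put $n_0=\lfloor s^q\ln s/4\rfloor$. The law is a mixture in which $\pi$ has weight $\theta$. So w.h.p. the first $n_0$ observations include $\theta n_0/2$ independent uniform ones, and by Theorem 4.1 they are tame.

At least half the cells of a fixed edge have probability at most $2s^{-q}$. Each of these is empty at time $n_0$ with probability at least $s^{-1/2+o(1)}$, and these events are negatively correlated. By Chebyshev's inequality, $\nu_{\rm cov}>n_0$ w.h.p. □

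**Remark 5.5.** The second control shows that the law $\dim B/(2\ln|\mathcal X|)$ requires many levels. For $s=q=2$ and large $k$, this ratio is asymptotic to $k/(4\ln2)$. By [1], no set of fewer than $k+1$ points is a set of uniqueness in that case.

## 6. What is proved and what is quoted

The proofs use no computation and have not been machine-checked. Apart from standard tail inequalities and the Mecke formula, the only outside results used are (Q1) and (Q2). The results of [3] serve to translate statements about $B_+$ into statements about the MLE, and the theorem of [1] is used only in Remark 5.5.
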